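\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\wf}{\widetilde{f}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{One hidden ReLU layer suffices for generalized bandlimited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Montanelli, Yang and Du on the approximation of
generalized bandlimited functions by ReLU networks, in a stronger form with one hidden layer
and no logarithm of the accuracy. The proof bounds the total variation of the kernel by the
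maximum principle and Cauchy's estimate, and then samples step functions in the manner of
Maurey and Barron.
\end{abstract}

\section{Introduction}

An approximation method suffers from the curse of dimensionality when its cost, at a fixed
accuracy, grows exponentially with the number $d$ of variables. Montanelli, Yang and Du
\cite{myd} showed that deep ReLU networks can avoid this growth for \textit{generalized
bandlimited functions}. In this paper we give a simpler proof of their theorem. We begin with
some terminology.

The \textit{ReLU} function is $\sigma(t)=\max(0,t)$, and a \textit{unit} applies $\sigma$ to an
affine function of its inputs. As in \cite{myd}, the \textit{size} $W$ of a network counts its
units and the \textit{depth} $L$ counts its hidden layers. We shall only need \textit{shallow}
networks, with $L=1$,
\begin{equation}\label{eq:shallow}
\wf(\bx)=\sum_{i=1}^W\alpha_i\,\sigma(\bw_i\cdot\bx+\theta_i),
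\qquad \alpha_i,\theta_i\in\R,\quad \bw_i\in\R^d.
\end{equation}

Dimension-independent rates for shallow networks date from the early 1990s. Barron
\cite{barron1992,barron1993} expressed functions with a finite first Fourier moment as averages
of step functions, sampled these averages by an argument of Maurey \cite{pisier}, and replaced
the steps by steep sigmoids. K\r{u}rkov\'a, Kainen and Kreinovich \cite{kkk} obtained further
bounds from integrals of step functions. The method applies to ReLU networks because
$\sigma(t)-\sigma(t-1)$ is a sigmoid; see, e.g., \cite[Sec.~2]{cpv}. More recently, Heeringa,
Spek, Schwenninger and Brune \cite{hssb} used Taylor's formula to convert averages of smooth
units into averages of ReLU units, at a cost measured by derivatives of the activation function.

A different line of work relies on depth, and in particular on Yarotsky's networks for
multiplication \cite{yarotsky}. This is the route taken in \cite{myd} for functions
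$f:B=[0,1]^d\to\R$ of the form
\begin{equation}\label{eq:bandlimited}
f(\bx)=\int_{[-M,M]^d}F(\bw)K(\bw\cdot\bx)\,d\bw,
\end{equation}
where the kernel $K$ is analytic; see also \cite{chenwu} for related work on bandlimited
functions. The authors of \cite{myd} pass from products to Chebyshev polynomials, to truncated
Chebyshev series and to analytic functions, and then apply Maurey's theorem. They reach accuracy
$\epsilon$ in $L^2$ with depth $\OO(\log_2^2\frac1\epsilon)$ and size
$\OO(\frac{1}{\epsilon^2}\log_2^2\frac1\epsilon)$. An essential feature of their theorem is that
the bound $C_K$ on the complex extension of $K$, which can be exponential in $d$, enters only
through its logarithm.

We return to Barron's method. Applied to \eqref{eq:bandlimited}, it only requires a bound on the
total variation of $K$. Our observation is that the hypotheses of \cite{myd} already force this
variation to be at most logarithmic in $C_K$. The whole theorem follows, with depth $1$ and size
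$\OO(\frac{1}{\epsilon^2})$. Both ingredients are classical, but we have not seen them combined
for this purpose.

We bound the variation in Section~\ref{sec:variation} (Proposition~\ref{prop:variation}). In
Section~\ref{sec:theorem} we construct the network (Theorem~\ref{thm:main}) and read off the
statement of \cite{myd} (Corollary~\ref{cor:myd}).

\section{Total variation of analytic kernels}\label{sec:variation}

For $R>0$ and $s>1$, let $E_s^R\subset\C$ be the \textit{open Bernstein ellipse}, that is, the
interior of the ellipse with foci $\pm R$ and semi-axes $R(s+s^{-1})/2$ and $R(s-s^{-1})/2$.

The following estimate is a relative of Bernstein's inequality for functions of exponential type
\cite[Ch.~11]{boas}. The first step of its proof is Hadamard's three-lines argument
\cite[Thm.~12.8]{rudin}, which for periodic functions is just the maximum principle. Sharper
local derivative bounds that start from the same step are given by Tao \cite[Thm.~1.6]{tao}.

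\begin{proposition}[Variation of an analytic function]\label{prop:variation}
Let $R>0$, $s>1$ and $C\geq1$. If $K$ is analytic in $E_s^R$, with $|K|\leq C$ in $E_s^R$ and
$|K|\leq1$ on $[-R,R]$, then
\[
\int_{-R}^R|K'(u)|\,du\leq\pi e\,\frac{1+\ln C}{\ln s}.
\]
\end{proposition}

\begin{proof}
Set $a=\ln s$ and $g(z)=K(R\cos z)$. Since
$\cos(\theta+iy)=\cos\theta\cosh y-i\sin\theta\sinh y$, the map $z\mapsto R\cos z$ sends the strip
$|\im z|<a$ into $E_s^R$. Thus $g$ is analytic, even and $2\pi$-periodic in this strip, with
$|g|\leq C$ throughout and $|g|\leq1$ on $\R$.

Let $0<b<a$. The analytic function $g(z)C^{iz/b}$ has modulus $|g(z)|\,C^{-(\im z)/b}$. By
periodicity, this modulus attains its maximum over $0\leq\im z\leq b$. By the maximum principle
it does so on one of the two edges, where it is at most $1$. Letting $b\to a$ and using that $g$
is even, we get
\[
|g(z)|\leq C^{|\im z|/a},\qquad |\im z|<a.
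\]
In particular, $|g(z)|\leq e$ whenever $|\im z|<r:=a/(1+\ln C)$. Cauchy's estimate on discs of
radius $r$ gives $|g'(\theta)|\leq e/r$ for all real $\theta$, and the substitution
$u=R\cos\theta$ yields
\[
\int_{-R}^R|K'(u)|\,du=\int_0^\pi|g'(\theta)|\,d\theta\leq\frac{\pi e}{r}.\qedhere
\]
\end{proof}

Cauchy's estimate on the full strip would only give $\pi C/\ln s$; the logarithm is gained by
narrowing the strip. It cannot be improved. The scaled Chebyshev polynomial $K(u)=T_m(u/R)$
satisfies the hypotheses with $C=s^m$, and its variation is $2m=2\ln C/\ln s$.

\section{Approximation of generalized bandlimited functions by shallow ReLU networks}
\label{sec:theorem}

Maurey's argument \cite{pisier} rests on the fact that averaging $n$ independent copies of a random
variable divides its variance by $n$. We use it as Barron did \cite{barron1992,barron1993}, and
include all the details. The hypotheses are those of \cite[Def.~3.2]{myd}.

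\begin{definition}[Generalized bandlimited functions]\label{def:class}
Let $d\geq2$, $M\geq1$, $s>1$, $C_K>0$ and $B=[0,1]^d$. Let $K$ be a complex-valued analytic
function in $E_s^{dM}$, with $|K|\leq C_K$ in $E_s^{dM}$ and $|K|\leq1$ on $[-dM,dM]$. The space
$\mathcal{H}_{K,M}(B)$ consists of the functions \eqref{eq:bandlimited} with
$F\in L^2([-M,M]^d;\C)$. Given such a representation, we write
\[
C_F=\int_{[-M,M]^d}|F(\bw)|\,d\bw,\qquad V_K=\int_{-dM}^{dM}|K'(u)|\,du.
\]
\end{definition}

In \cite{myd}, $F$ is the density of least $L^2$-norm that represents $f$; any representing
density will do here. Below, $\mu$ is any Borel measure on $B$ with $\mu(B)<\infty$ (otherwise
the bounds are void), and $\|\cdot\|$ is the norm of $L^2(\mu,B)$. We write
$\ln^+t=\max(0,\ln t)$.

\begin{theorem}[Shallow networks for $\mathcal{H}_{K,M}$]\label{thm:main}
For every real-valued $f\in\mathcal{H}_{K,M}(B)$ and every $\epsilon>0$, there is a ReLU network
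$\wf$ of depth $L=1$ and size
\begin{equation}\label{eq:size}
W\leq3+\frac{2C_F^2\mu(B)}{\epsilon^2}\,V_K^2
\leq3+\frac{146\,C_F^2\mu(B)}{\epsilon^2}\left(\frac{1+\ln^+C_K}{\ln s}\right)^2,
\end{equation}
such that $\|\wf-f\|\leq\epsilon$.
\end{theorem}

\begin{proof}
Set $R=dM$. The second inequality in \eqref{eq:size} is Proposition~\ref{prop:variation} with
$C=\max(1,C_K)$, since $2\pi^2e^2<146$.

We first write $f$ as an integral of steps. Let $H(t)=1$ for $t>0$ and $H(t)=0$ for $t\leq0$. By
the fundamental theorem of calculus,
\[
K(t)=K(-R)+\int_{-R}^RK'(u)H(t-u)\,du,\qquad |t|\leq R.
\]
Since $|\bw\cdot\bx|\leq R$ in \eqref{eq:bandlimited}, we may insert this formula there and take
real parts. This gives, for every $\bx\in B$,
\begin{equation}\label{eq:steps}
f(\bx)=c+\int_{[-M,M]^d}\int_{-R}^R h(\bw,u)\,H(\bw\cdot\bx-u)\,du\,d\bw,
\end{equation}
where $c=\re\big(K(-R)\int F\big)$ and $h(\bw,u)=\re\big(F(\bw)K'(u)\big)$. Note that
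$A:=\iint|h|\leq C_FV_K$. The constant $c=c\,\sigma(\boldsymbol{0}\cdot\bx+1)$ takes one unit, so
we may assume that $A>0$.

Next we sample. Let $n=\lfloor C_F^2V_K^2\mu(B)/\epsilon^2\rfloor+1$, draw
$(\bw_1,u_1),\ldots,(\bw_n,u_n)$ independently with probability density $|h|/A$, and set
\begin{equation}\label{eq:sample}
f_n(\bx)=c+\frac An\sum_{j=1}^n\operatorname{sign}\big(h(\bw_j,u_j)\big)\,H(\bw_j\cdot\bx-u_j).
\end{equation}
For each $\bx\in B$, the mean of $f_n(\bx)$ is $f(\bx)$ by \eqref{eq:steps}. Its variance is at
most $A^2/n$, because the summands are independent and lie in $[-1,1]$. Integrating over $B$, we
obtain
\[
\mathbb{E}\,\|f_n-f\|^2\leq\frac{A^2\mu(B)}{n}<\epsilon^2.
\]
We fix a sample for which $\|f_n-f\|<\epsilon$.

Finally we replace $H$ in \eqref{eq:sample} by the ramp
\[
H_k(t)=\sigma(kt)-\sigma(kt-1),\qquad k>0.
\]
The result is a network $\wf_k$ of the form \eqref{eq:shallow} with $2n+1$ units, which is within
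the first bound in \eqref{eq:size}. We have $0\leq H_k\leq1$, and $H_k(t)\to H(t)$ as $k\to\infty$
for every real $t$, including $t=0$. By dominated convergence,
$\|\wf_k-f\|\to\|f_n-f\|<\epsilon$, so we may take $\wf=\wf_k$ with $k$ large.
\end{proof}

It remains to compare \eqref{eq:size} with the bounds of \cite[Thm.~3.3]{myd}.

\begin{corollary}[Theorem of Montanelli, Yang and Du]\label{cor:myd}
For every real-valued $f\in\mathcal{H}_{K,M}(B)$ and every $0<\epsilon<1$, there is a ReLU network
$\wf$ with
\[
L=\OO\left(\frac{1}{\log_2^2s}\log_2^2\frac{C_FC_K\sqrt{\mu(B)}}{\epsilon}\right),\qquad
W=\OO\left(\frac{C_F^2\mu(B)}{\epsilon^2\log_2^2s}
\log_2^2\frac{C_FC_K\sqrt{\mu(B)}}{\epsilon}\right),
\]
such that $\|\wf-f\|\leq\epsilon$.\footnote{As in the proofs of \cite{myd}, the $\OO$-notation
absorbs a fixed number of layers and units, and constant factors inside the logarithm that
contains $\epsilon$; that logarithm is therefore read as at least $1$. These conventions play no
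role once $\epsilon$ is small.}
\end{corollary}

\begin{proof}
Let $Q=C_F\sqrt{\mu(B)}/\epsilon$. Since $|f|\leq C_F\min(1,C_K)$, the zero network works unless
$Q>1$ and $QC_K>1$. In that case $\ln^+C_K\leq\ln(QC_K)$, so the network of
Theorem~\ref{thm:main} has
\[
L=1,\qquad W\leq3+146\,Q^2\,\frac{\log_2^2(eQC_K)}{\log_2^2s}.\qedhere
\]
\end{proof}

We close with two comments on the constants. First, it can be better to compute $V_K$ than to
estimate it. For ordinary bandlimited functions, $K(t)=e^{it}$, we have $V_K=2dM$, and
\eqref{eq:size} becomes
\[
W\leq3+\frac{8d^2M^2C_F^2\mu(B)}{\epsilon^2}.
\]
Up to the numerical constants, this special case is contained in Barron's theorem
\cite{barron1993}. Second, $C_F$ and $\mu(B)$ may themselves grow with $d$, as is pointed out in
\cite{myd}, and our argument does not change this.

\section{Discussion}

The theorem of \cite{myd} follows from a bound on the total variation of the kernel and a variance
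computation. Neither multiplication networks nor polynomial approximation are needed. The
resulting bound has explicit constants, and its logarithmic factor no longer involves $\epsilon$,
$C_F$ or $\mu(B)$.

Analyticity was used only to estimate $V_K$. The first inequality in \eqref{eq:size} holds, with
the same proof, for every integrable $F$ and every kernel that is absolutely continuous on
$[-dM,dM]$.

Like the theorem of \cite{myd}, Theorem~\ref{thm:main} counts units and places no restriction on
the weights. It shows that depth is unnecessary for the rate obtained there. We make no claim that
this rate is optimal, or that deep networks cannot do better.

\end{document}
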